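# The full replica symmetry breaking functional on random regular graphs with a non-monotone Parisi order parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Concetti's full replica symmetry breaking functional for the Ising spin glass on a random regular graph depends on a cavity field functional and on an increasing function $x$ with values in $[0,1]$, the Parisi order parameter. The definition still makes sense when $x$ is not increasing. In fully connected models, the analogous extension describes the energy reached by message passing algorithms. We study this extension at finite connectivity $c$, for couplings $\pm1$.

For every $c\ge3$ and every inverse temperature $\beta\ge2$, we prove that the infimum of the extended functional is of order $\sqrt{c\log\beta}+\beta\log c$. The logarithm of the partition function per spin is instead of order $\beta\sqrt c$, and a one-round local algorithm already attains this order. The upper bound comes from an explicit order parameter. The matching lower bound holds for every cavity field functional, Markovian or not.

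We also prove that, at any fixed temperature and for large enough $c$, a single descent of $x$ suffices to bring the functional below the true value.

## 1. Introduction

The Parisi solution [1] of the Sherrington–Kirkpatrick (SK) model, proved by Guerra [2] and Talagrand [3], is a variational problem over a function $x$, the *Parisi order parameter* (POP). Since $x$ represents the distribution function of the overlap, it is taken to be increasing (here always in the weak sense).

Mézard and Parisi [4] carried replica symmetry breaking (RSB) over to sparse graphs, where the POP is accompanied by a hierarchy of cavity field distributions. Interpolation shows that their functional bounds the free energy [5, 6, 7]. For even-spin models on Poissonian graphs, the bound has recently been proved to be exact [8, 9].

On random regular graphs, Concetti [10, 11] gave a continuous version of the functional, developing a proposal of Parisi [12]. There the cavity field is an arbitrary functional of a Brownian path. The average over the states is replaced by a non-linear expectation, the *RSB expectation*, which solves a backward stochastic differential equation.

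This formulation contains no random weights, so its definition no longer needs $x$ to be increasing. Only increasing POPs are considered in [10], and one may ask whether the variational principle extends to the others.

Fully connected models suggest that it should. El Alaoui, Montanari and Sellke [13] minimized the zero-temperature Parisi functional over non-monotone order parameters, and showed that message passing reaches the infimum when it is attained. For even mixtures, Huang and Sellke [14] showed that Lipschitz algorithms cannot do better. For the SK model the extended infimum is the ground state energy itself, by [13] and the full support of the minimizer [15]. Local algorithms on sparse graphs are also governed by this value in the limit of large connectivity [16]. Concetti's functional with a non-monotone POP is thus a natural candidate for an algorithmic threshold at fixed connectivity. We know of no earlier estimate of its infimum.

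In this paper we show that the candidate fails, and we determine by how much. For couplings $\pm1$, let $F$ be the quenched logarithm of the partition function per spin, and let $\Phi^*$ be the infimum of the extended functional. We prove that, up to universal constants,

$$\frac{\Phi^*}{F}\asymp\frac{\sqrt{\log\beta}}{\beta}+\frac{\log c}{\sqrt c}\qquad(c\ge3,\ \beta\ge2).$$

As $\beta\to\infty$, the extended principle therefore gives an energy of order $\log c$, while a trivial local algorithm reaches order $\sqrt c$. Four steps of RSB already give $O((c\log c)^{1/4})$. A single descent of $x$ destroys the interpolation bound at any fixed temperature, provided $c$ is large. We do not claim that $\Phi^*<F$ for small connectivities.

Section 2 formulates the problem and states the theorems. Section 3 constructs the order parameter that gives the upper bounds. Section 4 proves the lower bounds, using the iterated Gibbs principle of [10], which descends from the representations in [17]. Section 5 treats a single descent.

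## 2. Formulation of the problem

In this section we define the model and the functional, and then state the results. The letters $a,C$ denote positive universal constants, which may change from line to line.

### 2.1 The model

Consider a uniformly random $c$-regular graph on $N$ vertices, with independent uniform couplings $J_{ij}=\pm1$, and put

$$F(c,\beta)=\liminf_{N\to\infty}\frac1N\,\mathbb E\log\sum_{\sigma\in\{-1,1\}^N}\exp\Big(\beta\sum_{\langle ij\rangle}J_{ij}\sigma_i\sigma_j\Big).$$

We write $X_n$ for a sum of $n$ independent uniform signs. Khintchine's inequality gives $\mathbb E|X_n|\ge\sqrt{n/2}$. Let $Y_1,\dots,Y_c$ be independent and symmetric, and suppose that $k$ of them satisfy $\mathbb E|Y_i|\ge v\ge0$. Conditioning on their signs and using Jensen's inequality, we get

$$\mathbb E\Big|\sum_iY_i\Big|\ge v\sqrt{k/2}.\tag{2.1}$$

The order of $F$ is elementary:

$$\beta\sqrt{c/32}\le F(c,\beta)\le\log2+\beta\sqrt{c\log2}.\tag{2.2}$$

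The upper bound is the maximal inequality for $2^N$ sub-Gaussian variables. For the lower bound, mark each vertex with probability $1/2$ and give the marked vertices the spin $+1$. Align every other spin with the field of its marked neighbours. By (2.1), this one-round local algorithm has mean energy at least $\frac14\sqrt{c/2}$ per vertex.

### 2.2 The RSB expectation

A *site* carries a Brownian motion $\omega$ on $[0,1]$ with a standard normal starting point. Different sites are independent.

A POP with $r$ *steps* takes values $x_1,\dots,x_r\in[0,1]$, in any order, on $r$ consecutive intervals partitioning $[0,1]$. A *descent* is an index $t$ with $x_t>x_{t+1}$. *Block* $0$ of a site is $\omega(0)$, and block $t$ consists of the increments of $\omega$ on the $t$-th interval. Let $\mathcal F_t$ be generated by the blocks $0,\dots,t$ of all the sites.

For a bounded function $\Psi$ of finitely many sites, called the *claim*, the RSB expectation is given by

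$$\Sigma_r\Psi=\Psi,\qquad\Sigma_{t-1}\Psi=\frac1{x_t}\log\mathbb E\big[e^{x_t\Sigma_t\Psi}\,\big|\,\mathcal F_{t-1}\big],\qquad\Sigma(\Psi,x)=\mathbb E\,\Sigma_0\Psi.\tag{2.3}$$

A step with $x_t=0$ is an ordinary conditional expectation. Each $\Sigma_t$ is monotone and convex, dominates the conditional expectation, and is additive over claims that depend on different sites.

Let $h(\omega)$ be the cavity field functional, and let $m_i=\tanh\beta h(\omega_i)$. The vertex and edge claims are

$$
\begin{aligned}
\Psi^{(v)}&=\log\sum_{\xi\in\{\pm1\}^c}2\cosh\Big(\beta\sum_{i=1}^cJ_i\xi_i\Big)\prod_{i=1}^c\frac{1+m_i\xi_i}2,\\
\Psi^{(e)}&=\log\sum_{\xi\in\{\pm1\}^2}e^{\beta J\xi_1\xi_2}\prod_{i=1}^2\frac{1+m_i\xi_i}2.
\end{aligned}\tag{2.4}
$$

The functional of [10], with the entropy $\log2$ of the added spin included, is

$$\Phi(m,x)=\overline{\Sigma(\Psi^{(v)},x)}-\frac c2\,\overline{\Sigma(\Psi^{(e)},x)},$$

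where the bar is the average over the couplings. The claims are uniformly continuous in the $m_i$, and $\Sigma$ is 1-Lipschitz for the uniform norm. We may therefore allow any measurable $m$ with values in $[-1,1]$, without changing any infimum.

### 2.3 The extended variational problem

Let $\Phi_r^*(c,\beta)$ be the infimum of $\Phi(m,x)$ over all $m$ and all POPs with at most $r$ steps, and let $\Phi^*=\inf_r\Phi_r^*$.

The recursion (2.3) solves the backward equation of [10],

$$d\phi=\boldsymbol r\cdot d\boldsymbol\omega-\tfrac12x\|\boldsymbol r\|^2dq,\qquad\phi(1)=\Psi.$$

This equation is well posed for every measurable $x:[0,1]\to[0,1]$, and it is stable under almost everywhere convergence of $x$ [18]. So $\Phi^*$ is also the infimum over all such $x$. Only step functions are used below.

**Theorem 2.1.** *For all $c\ge3$ and $\beta\ge2$,*

$$a\big(\sqrt{c\log\beta}+\beta\log c\big)\le\Phi^*(c,\beta)\le C\big(\sqrt{c\log\beta}+\beta\log c\big).$$

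With a fixed number $r$ of steps and at low temperature, the growth in $c$ is polynomial, with an exponent of order $1/r$.

**Theorem 2.2.** *For all $\beta\ge c\ge3$ and all even $r\ge2$,*

$$\frac{r+2}{36}\Big[(c/9)^{1/(2r+4)}-1\Big]\le\frac{\Phi_r^*(c,\beta)}\beta\le C\,r\,(c\log c)^{1/r}.$$

When $x$ has no descent, interpolation gives $\Phi\ge F$. The last theorem shows that not even one descent can be allowed.

**Theorem 2.3.** *For every $\beta>0$ there are $\delta>0$ and $c_0$ with the following property. For each $c\ge c_0$ there are a functional $m$ and a POP $x$ with exactly one descent such that*

$$\Phi(m,x)\le F(c,\beta)-\delta\sqrt c.$$

## 3. An order parameter with alternating steps

In this section we prove the upper bounds of Theorems 2.1 and 2.2. The first subsection defines the order parameter. The other two estimate the vertex and the edge contributions.

The construction rests on a simple picture. A variable drawn at a step with $x_t=1$ adapts to the claim at an entropic cost, while one drawn at a step with $x_t=0$ does not. We let a few sites have adaptable spins. Every other site has a spin that cannot adapt, but it can pay to disclose that spin early.

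On an edge, an adaptable spin needs only one disclosure, that of its partner, so it collects almost its full reward. At a vertex, $n$ disclosures cost order $n$ and produce a field of order $\sqrt n$. We tune the prices so that the vertex gains almost nothing from them. The leading terms of the two contributions then cancel.

### 3.1 The order parameter

Let $\beta\ge2$. The choice $m=0$ gives $\Phi=\log2+\frac c2\log\cosh\beta$, which proves both upper bounds for bounded $c$. We may thus assume that $c$ exceeds a universal constant. Put

$$B=\min\{\beta,c\},\qquad\Lambda=4\sqrt{2c\log B}\le c/2,\qquad L=\beta^{-1}\log\cosh\beta\in[\tfrac12,1].$$

Fix an integer $1\le k\le\log_2\Lambda$, and let $\varrho=\Lambda^{1/k}\ge2$. For $1\le j\le k$ define

$$\ell_j=\frac{\varrho^j}4,\qquad n_j^*=\frac{\ell_j^2}{2\log B}=c\varrho^{2(j-k)},\qquad\alpha_j=\frac\beta{2\ell_j},\qquad p_j=\frac{n_j^*}{2ec}\,e^{-\alpha_j}.$$

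Then $\sum_{j<k}p_j<1$. Moreover $\epsilon:=c^{-1}\sum_{j\le k}\varrho^j\le2\Lambda/c\le1$.

The POP has $2k$ steps, with values $1,0,1,0,\dots,1,0$. Each site has a *clock* $T\in\{1,\dots,2k\}$, generated as follows.

- Block $0$ sets $T=2j-1$ with probability $\varrho^j/c$, for $1\le j\le k$. With the remaining probability $1-\epsilon$, it only declares that $T$ is even.
- If $T$ is even, block $1$ sets $T=2j$ with probability $p_j$, for $j<k$, and sets $T=2k$ otherwise.

Finally, $m=\pm1$ is the sign of the increment of $\omega$ over the $T$-th interval. The claims reduce to

$$\Psi^{(v)}=\log2\cosh\Big(\beta\sum_iJ_im_i\Big),\qquad\Psi^{(e)}=\beta Jm_1m_2.$$

### 3.2 The vertex contribution

**Lemma 3.1.** *We have* $\ \overline{\Sigma(\Psi^{(v)},x)}\le\beta Lc\epsilon+k(\log6+\beta/4)+\beta\Lambda/B$.

*Proof.* In step $1$ we integrate first over the spins drawn there, and then over the clocks. So we begin with all the clocks fixed. Let $N_j$ and $n_j$ be the numbers of sites with $T=2j-1$ and $T=2j$, respectively. Let $S$ be the sum of $J_im_i$ over the spins already drawn, and let $\psi(n,\ell)=\mathbb E(X_n-\ell)_+$.

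For the even steps we use

$$\mathbb E|S+X_n|\le\max\{|S|,\ell\}+2\psi(n,\ell).\tag{3.1}$$

Indeed, the left side equals $|S|+2\psi(n,|S|)$, which settles the case $|S|\ge\ell$. The other case follows because the left side is even and convex in $S$.

For the odd steps we use

$$
\begin{aligned}
\log\mathbb Ee^{\beta\max\{|S+X_n|,\ell\}}&\le\log\big(2\cosh(\beta S)\,e^{\beta Ln}+e^{\beta\ell}\big)\\
&\le\beta|S|+\beta Ln+\beta(\ell-Ln)_++\log3.
\end{aligned}\tag{3.2}
$$

Start from $\Psi^{(v)}\le\beta|S|+\log2$, and apply (3.1) and (3.2) alternately, with $\ell=\ell_k,\dots,\ell_1$. At fixed clocks, the value is at most

$$\log2+\sum_{j=1}^k\Big[\beta LN_j+\beta(\ell_j-LN_j)_++\log3+2\beta\psi(n_j,\ell_j)\Big].\tag{3.3}$$

Next we integrate over the even clocks. The inequality $(u-\ell)_+\le u^2/(4\ell)$ gives $2\beta\psi(n,\ell_j)\le\alpha_jn$. For $n\le n_j^*$, Hoeffding's inequality gives

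$$\psi(n,\ell_j)\le\int_{\ell_j}^\infty e^{-u^2/(2n_j^*)}du\le\frac{n_j^*}{\ell_jB}\le\frac{\ell_j}B.$$

Since $n_k\le c=n_k^*$, it follows that

$$\sum_j2\beta\psi(n_j,\ell_j)\le\frac{\beta\Lambda}B+\sum_{j<k}\alpha_jn_j\mathbf 1\{n_j>n_j^*\}.$$

Given $\mathcal F_0$ and a set $I\subset\{1,\dots,k-1\}$, the probability that $n_j=\nu_j$ for all $j\in I$ is at most $\prod_{j\in I}(cp_j)^{\nu_j}/\nu_j!$. Expanding the product below, we obtain

$$\mathbb E\Big[\prod_{j<k}\big(1+e^{\alpha_jn_j}\mathbf 1\{n_j>n_j^*\}\big)\Big|\mathcal F_0\Big]\le\prod_{j<k}\Big(1+\sum_{\nu>n_j^*}\frac1{\nu!}\Big(\frac{n_j^*}{2e}\Big)^{\nu}\Big)\le2^{k-1},$$

where we used $\nu!\ge(\nu/e)^\nu$. So the terms of (3.3) containing $\psi$ contribute at most $\beta\Lambda/B+(k-1)\log2$.

It remains to average over block $0$. The variable $N_j$ is binomial with mean $\varrho^j$. Hence $\sum_j\mathbb EN_j=c\epsilon$, and

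$$\mathbb E(\ell_j-LN_j)_+\le\tfrac12\,\mathbb E(\varrho^j/2-N_j)_+\le\frac{\operatorname{Var}N_j}{4\varrho^j}\le\frac14.\qquad\square$$

### 3.3 The edge contribution

**Lemma 3.2.** *We have* $\ \frac c2\,\overline{\Sigma(\Psi^{(e)},x)}\ge\beta Lc\epsilon-C(\beta k\varrho+\Lambda\log\varrho)$.

*Proof.* In all cases, $\Sigma_0\Psi^{(e)}\ge\mathbb E[\Psi^{(e)}|\mathcal F_0]=0$.

Suppose that one clock equals $2j+1$, with $1\le j<k$, and that the other is even. In step $1$, keep only the event that the even clock equals $2j$. On this event, step $2j+1$ produces the constant $\log\cosh\beta$. Hence $\Sigma_0\Psi^{(e)}\ge\beta L+\log p_j$.

This pair of clocks has probability $2(1-\epsilon)\varrho^{j+1}/c$. Therefore

$$
\begin{aligned}
\frac c2\,\overline{\Sigma(\Psi^{(e)},x)}&\ge\beta L(1-\epsilon)(c\epsilon-\varrho)-\sum_{j<k}\varrho^{j+1}\log\frac1{p_j}\\
&\ge\beta Lc\epsilon-\beta c\epsilon^2-\beta\varrho-\sum_{j<k}\varrho^{j+1}\Big[\frac{2\beta}{\varrho^j}+\log(2e)+2(k-j)\log\varrho\Big].
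\end{aligned}
$$

Since $\varrho\ge2$, the last sum is at most $2\beta k\varrho+C\Lambda\log\varrho$. Finally,

$$c\epsilon^2\le128\log B\le256\log\Lambda\le256\,k\varrho.\qquad\square$$

*Proof of the upper bounds in Theorems 2.1 and 2.2.* The terms $\beta Lc\epsilon$ cancel, and $\beta\Lambda/B\le\Lambda+\beta$. Thus

$$\Phi^*_{2k}\le C(\beta k\varrho+\Lambda\log\varrho).\tag{3.4}$$

For Theorem 2.1, take $k=\lfloor\log_2\Lambda\rfloor\le C\log c$. Then $\varrho\le4$, and $\Lambda\le C\sqrt{c\log\beta}$.

For Theorem 2.2, note that $\beta\ge c$ implies $\Lambda\log\varrho\le C\beta$. If $r/2\le\log_2\Lambda$, take $k=r/2$, so that $\varrho=(32c\log c)^{1/r}$. Otherwise, the choice $k=\lfloor\log_2\Lambda\rfloor$ gives $\Phi_r^*\le C\beta r$. $\square$

## 4. Lower bounds from the iterated Gibbs principle

In this section $m$ and $x$ are arbitrary. The first subsection splits the functional into two non-negative terms, a gain of the vertex and a loss of the edge. The second shows that their sum is at least of order $\beta\log c$. The third obtains the term $\sqrt{c\log\beta}$.

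### 4.1 Gain and loss

Attach to each site a uniform sign $J$, placed in block $0$. Add a last block, numbered $n=r+1$, containing a uniform variable that is used to draw a spin $\xi=\pm1$ with conditional mean $m$. Put $\sigma=J\xi$ and $x_n=1$. Step $n$ turns $\log2\cosh(\beta\sum_i\sigma_i)$ and $\beta\sigma_1\sigma_2$ into the claims (2.4).

For the rest of the section, $\Sigma_t$ and $\Sigma$ denote the recursion (2.3) with $n$ steps and with parameters $y_t=\beta x_t\in[0,\beta]$. By scaling, and since $\log2\cosh u\ge|u|$,

$$\Phi(m,x)\ge\beta\,\mathcal E,\qquad\mathcal E:=\Sigma\Big(\Big|\sum_{i=1}^c\sigma_i\Big|\Big)-\frac c2\,\Sigma(\sigma_1\sigma_2).\tag{4.1}$$

A *move* at step $t$ is a law $Q_t$ for block $t$ of one site. It is chosen as a function of the past, and it has a bounded density with respect to the original law $\mathbb W_t$. Its *cost* is $\kappa_t=y_t^{-1}D_{KL}(Q_t\|\mathbb W_t)$. For bounded $\mathcal F_t$-measurable $Y$, the Gibbs principle reads

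$$\Sigma_{t-1}Y-\big(\mathbb E_{Q_t}Y-\kappa_t\big)=y_t^{-1}D_{KL}(Q_t\|Q_t^Y)\ge0,\qquad Q_t^Y\propto e^{y_tY}\mathbb W_t.\tag{4.2}$$

If $y_t=0$, only $Q_t=\mathbb W_t$ is allowed, and both entropy terms are read as zero.

A *control* is a sequence of moves; it leaves the law of block $0$ unchanged. Iterating (4.2) gives

$$\Sigma(Y)=\max_Q\mathbb E_Q\Big[Y-\sum_t\kappa_t\Big].$$

The optimal control uses the tilt by $\Sigma_tY$ at step $t$. The same holds for several sites, because by Fubini's theorem each step can be performed one site at a time.

For one site, define

$$W_t^\pm=\Sigma_t(\pm\sigma),\qquad A_t=\frac{W_t^++W_t^-}2,\qquad M_t=\frac{W_t^+-W_t^-}2,\qquad\pi_t^\pm=\frac{1\pm M_t}2.$$

Then $|M_t|\le1$, $A_n=0$ and $M_n=\sigma$. The symmetry $J\mapsto-J$ fixes $A$ and changes the sign of $M$. In particular, $\mathbb EM_0=0$.

Let $Q^\pm$ be the optimal controls for the claims $\pm\sigma$. The *regrets* of a move are

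$$b_t^\pm=W_{t-1}^\pm-\mathbb E_{Q_t}W_t^\pm+\kappa_t,\qquad b_t=\frac{b_t^++b_t^-}2.$$

By (4.2), they satisfy

$$b_t^\pm\ge\beta^{-1}D_{KL}(Q_t\|Q_t^\pm)\ge0.\tag{4.3}$$

Put $\bar A=\mathbb EA_0$ and $R_t(Q)=\mathbb E_Q\sum_{s\le t}b_s$. Telescoping gives

$$\mathbb E_Q\Big[A_t-\sum_{s\le t}\kappa_s\Big]=\bar A-R_t(Q).\tag{4.4}$$

We now write

$$\mathcal E=g+\frac c2\lambda,\qquad g=\Sigma\Big(\Big|\sum_i\sigma_i\Big|\Big)-c\bar A,\qquad\lambda=2\bar A-\Sigma(\sigma_1\sigma_2).\tag{4.5}$$

**Lemma 4.1.** *Run independent controls $Q^{(1)},\dots,Q^{(c)}$ on $c$ sites up to step $t$. Let $S$ be the sum of their variables $M_t$. Then*

$$g\ge\mathbb E|S|-\sum_iR_t(Q^{(i)}).$$

*In particular, $g\ge0$.*

*Proof.* By monotonicity and additivity,

$$\Sigma_t\Big|\sum_i\sigma_i\Big|\ge\max_\pm\sum_iW^\pm_{i,t}=\sum_iA_{i,t}+|S|.$$

Use the given controls in the first $t$ steps, and apply (4.4). The case $t=0$ gives $g\ge0$. $\square$

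For the edge, we mark the quantities of the second site with a prime. In each step the first site moves before the second. The *loss* of a move of the first site is

$$\pi'^+b^++\pi'^-b^-,$$

where $\pi'^\pm$ are the current values at the other site. This is at least $(1-|M'|)\,b$. The loss of a move of the second site is defined symmetrically.

**Lemma 4.2.** *Let $U$ be a bounded process, adapted to these $2n$ moves, that vanishes after the last one. Suppose that under every move the conditional expected decrease of $U$ is at most the loss. Then $\lambda\ge\mathbb EU_0$. In particular, $\lambda\ge0$.*

*Proof.* Consider $H=A+A'+MM'$, evaluated at the current states. It starts with mean $2\bar A$ and ends at $\sigma\sigma'$. We have

$$A+MM'=\pi'^+W^++\pi'^-W^-.$$

Hence, under any move, the expected increment of $H$ minus the cost equals minus the loss. Under the optimal control for $\sigma\sigma'$, the expected total loss is therefore exactly $\lambda$. By hypothesis, it dominates the expected total decrease of $U$. $\square$

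The function $H$ is built from one-site value functions, in the spirit of Whittle's bound for bandit superprocesses [19]. The task is now to find processes $U$ that measure how far this bound is from being attained.

### 4.2 The dependence on the connectivity

For $0\le s\le t\le n$, define

$$D_s^t=A_s-\Sigma_sA_t,\qquad P_s^t=1+A_s-\Sigma_s\big(A_t+|M_t|\big).$$

The first quantity is the least regret that a site must incur between $s$ and $t$. The second measures the price of knowing its spin by step $t$.

Convexity gives $\Sigma_tA_{t+1}\le A_t$. Since $A+|M|=\max_\pm W^\pm$, monotonicity gives $\Sigma_t(A_{t+1}+|M_{t+1}|)\ge A_t+|M_t|$. Consequently,

$$0=D_s^s\le\dots\le D_s^n=A_s=P_s^n\le\dots\le P_s^s=1-|M_s|.\tag{4.6}$$

By (4.2) and the definition of $b_s$, any move at a step $s\le t$ satisfies

$$\mathbb E_{Q_s}D_s^t\ge D_{s-1}^t-b_s,\qquad\mathbb E_{Q_s}P_s^t\ge P_{s-1}^t-b_s.\tag{4.7}$$

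Write $\bar D_t=\mathbb ED_0^t$ and $\bar P_t=\mathbb EP_0^t$.

**Lemma 4.3.** *We have* $\ \lambda\ge\sum_{t=1}^n\bar P_{t-1}(\bar D_t-\bar D_{t-1})$.

*Proof.* When the two sites have completed $s$ and $s'\in\{s-1,s\}$ steps, put

$$U=\sum_{t=s+1}^nP'^{\,t-1}_{s'}\big(D_s^t-D_s^{t-1}\big).$$

Consider a move of the second site. By (4.6), the coefficients $D_s^t-D_s^{t-1}$ are non-negative, and their sum is $A_s\le1-|M_s|$. By (4.7), the expected decrease of $U$ is at most $(1-|M_s|)\,b'$.

Now consider a move of the first site from $s$ to $s+1$, so that $s'=s$. Summation by parts shows that $U=\sum_{t>s}w_tD_s^t$ before the move, and that $U=\sum_{t>s}w_tD_{s+1}^t$ after it. The weights are the same in both sums:

$$w_t=P'^{\,t-1}_s-P'^{\,t}_s\quad(t<n),\qquad w_n=P'^{\,n-1}_s.$$

They are non-negative, and their sum is $1-|M'_s|$. So the expected decrease is at most $(1-|M'_s|)\,b$.

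Lemma 4.2 applies. Since the two sites are independent at step $0$, $\mathbb EU_0$ is the stated sum. $\square$

The vertex, in turn, prevents the prices from being small. Consider the increasing sequence $K_t=1+g+c\bar D_t\ge1$.

**Lemma 4.4.** *We have $g+c\bar A\ge\sqrt{c/2}$. Moreover, if $K_t\le\sqrt c/3$, then $\bar P_t\ge1/(18K_t)$.*

*Proof.* Let $Q$ and $\tilde Q$ be the optimal controls for $A_t$ and for $A_t+|M_t|$. By (4.4),

$$R_t(Q)=\bar D_t,\qquad R_t(\tilde Q)+\big(1-\mathbb E_{\tilde Q}|M_t|\big)=\bar P_t.$$

Both controls are invariant under $J\mapsto-J$, so $M_t$ is symmetric under both. Use $\tilde Q$ on $k\le c$ sites and $Q$ on the others. Lemma 4.1 and (2.1) give

$$g+c\bar D_t\ge(1-\bar P_t)\sqrt{k/2}-k\bar P_t\ge\sqrt{k/2}-2k\bar P_t.$$

Take $k=\lceil8K_t^2\rceil\le9K_t^2\le c$. Then $2k\bar P_t\ge K_t$, which proves the second statement.

For the first statement, take $t=n$ and use $Q$ on all the sites. Here $|M_n|=1$ and $\bar D_n=\bar A$. $\square$

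**Proposition 4.5.** *For all $c\ge3$ and $\beta>0$, every $m$ and every POP with $r$ steps, we have $\mathcal E\ge1/16$ and*

$$\mathcal E\ge\frac{r+2}{36}\Big[(c/9)^{1/(2r+4)}-1\Big]\ge\frac1{72}\log\frac c9.$$

*Proof.* By Lemma 4.4, there is a first index $u\le n$ with $K_u>\sqrt c/3$. Combining (4.5) with Lemmas 4.3 and 4.4,

$$\mathcal E\ge K_0-1+\frac1{36}\sum_{t=1}^u\Big(\frac{K_t}{K_{t-1}}-1\Big).$$

The numbers $K_0,K_1/K_0,\dots,K_u/K_{u-1}$ are at least $1$, and their product exceeds $\sqrt c/3$. Complete them with ones to a list of $r+2$ numbers. The arithmetic–geometric mean inequality gives the first displayed bound, and $e^v-1\ge v$ gives the second.

Finally, Lemma 4.3 and (4.6) give $\lambda\ge\bar A^2$. If $c\bar A^2\ge1/8$, then $\mathcal E\ge1/16$. Otherwise $g\ge\sqrt{c/2}-c\bar A\ge\sqrt{c/8}$. $\square$

Together with (4.1), this completes the proof of Theorem 2.2. It also gives $\Phi^*\ge a\beta\log c$.

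### 4.3 The dependence on the temperature

We now use the constraint $y_t\le\beta$, in the form (4.3).

**Proposition 4.6.** *There is a universal constant $a_0\in(0,1)$ such that $\beta\,\mathcal E\ge a\sqrt{c\log\beta}$ whenever $2\le\beta\le a_0\sqrt c$.*

*Proof.* Let $t$ be the first index such that

$$Q^+\Big(\max_{s\le t}|M_s|>\tfrac12\Big)\ge\tfrac12.$$

It exists because $|M_n|=1$. Define

$$G_s=(1-\beta^{-1})W_s^++\beta^{-1}W_s^-=W_s^+-\frac2\beta M_s,\qquad d=\bar A-\Sigma(G_t).$$

**The edge.** We claim that $d\le16\lambda$. If $t=0$, then $d=0$, so assume $t\ge1$. By the choice of $t$ and by symmetry, the event $\mathcal A=\{\max_{s<t}|M_s|\le1/2\}$ has $Q^-(\mathcal A)\ge1/2$. Put

$$\hat D_s=(G_s-\Sigma_sG_t)\,\mathbf 1\{s\le t\},\qquad\hat P_s=-\tfrac14\log\mathbb E_{Q^-}\big[e^{-\mathbf 1_{\mathcal A}}\,\big|\,\mathcal F_s\big].$$

Convexity and the inequality $G_t\ge W_t^+-2/\beta$ give

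$$0\le\hat D_s\le\frac4\beta\,\pi_s^-.$$

For $s<t$, the definition of $\mathcal A$ gives

$$0\le\hat P_s\le\tfrac14\mathbf 1\{|M_s|\le\tfrac12\}\le\min_\pm\pi_s^\pm.$$

By (4.2), a move decreases $\hat D$ in expectation by at most $b^++b^-$. By the Gibbs inequality relative to $Q^-_s$, it decreases $\hat P$ by at most $\frac14D_{KL}(Q_s\|Q_s^-)$. By (4.3), this is at most $\beta b^-/4$.

Take $U=\hat D\hat P'$, which vanishes once the first site has completed step $t$. Before that time, a move of the first site decreases $U$ in expectation by at most $(b^++b^-)\min_\pm\pi'^\pm$. A move of the second site decreases it by at most $\pi^-b'^-$. Both amounts are bounded by the loss. Lemma 4.2 then gives

$$\lambda\ge d\cdot\mathbb E\hat P_0\ge d\cdot\tfrac14(1-e^{-1})\,Q^-(\mathcal A)\ge\frac d{16}.$$

In particular,

$$g+cd\le32\,\mathcal E.\tag{4.8}$$

**A non-degenerate control.** If $\beta d>1/256$, then (4.8) gives $\beta\mathcal E\ge ac\ge a\sqrt{c\log\beta}$. So assume $\beta d\le1/256$.

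Under $Q^+$ we have $b^+=0$, so $M$ is a submartingale with drift $b^-/2$. Since $\mathbb EM_0=0$, Doob's inequality gives

$$\tfrac12\,Q^+\Big(\max_{s\le t}|M_s|>\tfrac12\Big)\le2\,\mathbb E_{Q^+}(M_t)_+.$$

Thus $\mathbb E_{Q^+}|M_t|\ge1/8$.

Let $Q$ be the optimal control for $G_t$. By telescoping, (4.3) and the chain rule for the entropy on $\mathcal F_t$,

$$d=\mathbb E_Q\sum_{s\le t}\big[(1-\beta^{-1})b_s^++\beta^{-1}b_s^-\big]\ge\frac1{2\beta}D_{KL}\big(Q|_{\mathcal F_t}\,\big\|\,Q^+|_{\mathcal F_t}\big).$$

Pinsker's inequality then gives $\mathbb E_Q|M_t|\ge1/8-\sqrt{\beta d}\ge1/16$.

**The vertex.** Use $Q$ on all the sites, and let $\mu=\mathbb E_QM_t$. Since $G_t=A_t+(1-2/\beta)M_t$, equation (4.4) gives $R_t(Q)=d+(1-2/\beta)\mu$. By Lemma 4.1 and (4.8),

$$32\,\mathcal E\ge\mathbb E\big[|S|-(1-2/\beta)S\big]\ge\max\Big\{\frac2\beta\,\mathbb E|S|,\ \mathbb ES_-\Big\}.\tag{4.9}$$

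Let $z=\sqrt{\log\beta}\le\sqrt c$. If $|\mu|\ge z/(64\sqrt c)$, then $\mathbb E|S|\ge z\sqrt c/64$, and we are done.

Otherwise $|\mu|\le1/64$, so $M_t$ has standard deviation $v\ge1/32$ under $Q$. On the event $\{S-c\mu\le-vz\sqrt c\}$ we have $S_-\ge z\sqrt c/64$. By the Berry–Esseen theorem, this event has probability at least

$$ae^{-z^2}-\frac C{\sqrt c}=\frac a\beta-\frac C{\sqrt c}.$$

If $a_0$ is small enough, this is at least $a/(2\beta)$, and (4.9) gives the claim. $\square$

If $\beta>a_0\sqrt c$, then $\sqrt{c\log\beta}\le C\beta\log c$. Propositions 4.5 and 4.6 therefore complete the proof of Theorem 2.1.

## 5. A single descent

In this section we prove Theorem 2.3. The first subsection recalls the zero-temperature Parisi formula. The second inserts one step with $x_t=1$ into an approximation of its minimizer. Here $\beta>0$ is fixed, and $o(1)$ refers to $c\to\infty$.

### 5.1 The large connectivity limit

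Given $\gamma\ge0$, let $\mathcal T^\gamma_{s,t}f$ be the solution at time $s$ of

$$\partial_s\varphi+\tfrac12\big(\partial_z^2\varphi+\gamma\,(\partial_z\varphi)^2\big)=0,\qquad\varphi(t,\cdot)=f.$$

If $\gamma$ is constant on $[s,t]$, then

$$\mathcal T^\gamma_{s,t}f(z)=\gamma^{-1}\log\mathbb Ee^{\gamma f(z+\omega(t)-\omega(s))}.$$

For Lipschitz $f$, the solution is Lipschitz in $z$, and it depends continuously on $\gamma\in L^1$, uniformly in $z$ [2, 20].

We use the following results on the SK model [20, 21, 22].

- The ground state energy $e_*$ is the minimum of $\mathcal T_{0,1}^\gamma|\cdot|\,(0)-\frac12\int_0^1t\gamma(t)\,dt$ over increasing integrable $\gamma\ge0$. From now on $\gamma$ is the minimizer, and $\varphi_t=\mathcal T_{t,1}^\gamma|\cdot|$.
- For $t$ bounded away from $1$, every spatial derivative of $\varphi_t$ is bounded. The function $\varphi_t'$ is odd, strictly increasing and bounded by $1$.
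- Let $dZ_t=\gamma(t)\varphi_t'(Z_t)\,dt+d\omega(t)$, with $Z_0=0$. The support of $d\gamma$ contains a point $\tau\in(0,1)$, and $u=\varphi_\tau'(Z_\tau)$ satisfies $\mathbb Eu^2=\tau$.

We also need the standard estimate

$$F(c,\beta)\ge(e_*-o(1))\,\beta\sqrt c.\tag{5.1}$$

Let us recall why it holds. For a multigraph, let $\mathsf e$ be the maximal energy per vertex, averaged over the signs. Adding an edge changes $\mathsf e$ by an amount in $[0,1/N]$. With $\lfloor dN/2\rfloor$ independent uniform edges, the mean of $\mathsf e$ is $(e_*+o(1))\sqrt d$, as $N\to\infty$ and then $d\to\infty$. This is the zero-temperature form of the infinite connectivity limit in [23].

Following [24], give each vertex a Poisson number $D$ of blue half-edges, with mean $c-c^{2/3}$, and $(c-D)_+$ red ones. Match all the half-edges uniformly. Since $\mathbb E(D-c)_+=o(1)$, changing $o(1)N$ edges on average produces the $c$-regular configuration model. With high probability there are at least $\lfloor(c-3c^{2/3})N/2\rfloor$ blue–blue edges. A uniform subset of that size can be coupled, with high probability, to independent uniform edges. Finally, $\mathsf e$ concentrates by Azuma's inequality, so we may condition the graph to be simple. This gives (5.1).

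### 5.2 The perturbed order parameter

Let $\chi(v)=\beta^{-1}\log\cosh(\beta v)$, which is a strictly concave function of $v^2$. By Girsanov's theorem $Z_\tau$ has a density, so $u^2$ is not constant. Hence

$$\Delta:=\chi(\sqrt\tau)-\mathbb E\chi(u)>0.$$

The extra step will add $\chi(\sqrt\tau)$ to the edge contribution, but only $\mathbb E\chi(u)$ to the vertex contribution.

*Proof of Theorem 2.3.* For $\epsilon>0$, put $f_\epsilon=\varphi_\tau+\epsilon\chi(\varphi_\tau')$ and $w_t=\mathcal T_{t,\tau}^\gamma f_\epsilon-\varphi_t$. Then

$$\partial_tw+\tfrac12w''+\gamma\varphi'w'=-\tfrac\gamma2(w')^2.$$

With $\Gamma=1+\gamma(\tau)$, Itô's formula shows that $e^{\Gamma w_t(Z_t)}$ is a bounded submartingale on $[0,\tau]$. By Hoeffding's lemma,

$$\mathcal T_{0,\tau}^\gamma f_\epsilon(0)\le\varphi_0(0)+\epsilon\,\mathbb E\chi(u)+\Gamma\epsilon^2/8.\tag{5.2}$$

Fix $\eta>0$. Choose an increasing step function $\tilde\gamma$, with values $\gamma_1,\dots,\gamma_K$ on a grid $0=t_0<\dots<t_K=1$ that contains $\tau=t_l$. We take it close enough to $\gamma$ that replacing $\gamma$ by $\tilde\gamma$ changes each of

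$$\mathcal T^\gamma_{\tau,1}|\cdot|,\qquad\mathcal T^\gamma_{0,\tau}f_\epsilon,\qquad\int_0^1t\gamma(t)\,dt$$

by at most $\eta$.

The POP has $K$ *regular* steps, with values $\gamma_j/(\beta\sqrt c)$. After the $l$-th of them we insert one *extra* step, with value $1$. For large $c$, there is exactly one descent.

Block $0$ declares a site *free* with probability $\epsilon/\sqrt c$. A free site draws a uniform sign $m$ at the extra step. Any other site runs, over the regular steps, the martingale with $\mu_0=0$ and $\mu_j\in\{\pm\sqrt{t_j}\}$, and it sets $m=\mu_K$.

**The edge.** Suppose that neither site is free. Then $J\mu_j\mu_j'$ is a bounded martingale, whose increments have conditional variance $t_j^2-t_{j-1}^2$. Expanding each step of (2.3) to second order gives the value

$$\frac\beta{\sqrt c}\int_0^1t\tilde\gamma(t)\,dt+O(1/c).$$

If exactly one site is free, bound each regular step from below by a conditional expectation. The value is then at least $\beta\chi(\sqrt\tau)$. If both sites are free, the value is non-negative. Hence

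$$\frac{(c/2)\,\overline{\Sigma(\Psi^{(e)},x)}}{\beta\sqrt c}\ge\frac12\int_0^1t\gamma(t)\,dt+\epsilon\chi(\sqrt\tau)-\eta-o(1).\tag{5.3}$$

**The vertex.** Let $\nu$ be the number of free sites. The event $|\nu/\sqrt c-\epsilon|>c^{-1/8}$ has probability smaller than any power of $1/c$. Since $\Psi^{(v)}\le\beta c+\log2$, we may discard this event.

Let $z$ be $c^{-1/2}$ times the sum of the current values of the sites, each multiplied by its coupling. A free site counts as zero before its draw. At the end, $\Psi^{(v)}\le\beta\sqrt c\,|z|+\log2$.

Given the past, the increment of $z$ in regular step $j$ is a sum of $c-\nu$ independent centered terms. Each term is bounded by $2/\sqrt c$ and has variance $(t_j-t_{j-1})/c$. Let $f$ be a fixed Lipschitz function. By the Berry–Esseen and Hoeffding inequalities, this step maps the upper bound $\beta\sqrt c\,f(z)$ to

$$\beta\sqrt c\,\big(\mathcal T^{\tilde\gamma}_{t_{j-1},t_j}f(z)+o(1)\big),$$

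uniformly in $z$ and in the past. The steps that follow the extra one therefore give the bound $\beta\sqrt c\,(\varphi_\tau(z)+\eta+o(1))$.

For the extra step, Taylor's formula gives

$$\frac1{\beta\sqrt c}\log\mathbb Ee^{\beta\sqrt c\,\varphi_\tau(z+X_\nu/\sqrt c)}\le\varphi_\tau(z)+\frac\nu{\sqrt c}\,\chi(\varphi_\tau'(z))+\frac{\nu^2}{2c}\|\varphi_\tau''\|_\infty.$$

The right side equals $f_\epsilon(z)+\frac12\epsilon^2\|\varphi_\tau''\|_\infty+o(1)$. Applying the first $l$ steps and then (5.2), we get

$$\frac{\overline{\Sigma(\Psi^{(v)},x)}}{\beta\sqrt c}\le\varphi_0(0)+\epsilon\,\mathbb E\chi(u)+C\epsilon^2+2\eta+o(1).\tag{5.4}$$

Subtracting (5.3) from (5.4),

$$\frac{\Phi(m,x)}{\beta\sqrt c}\le e_*-\epsilon\Delta+C\epsilon^2+3\eta+o(1).$$

Choose $\epsilon$ and then $\eta$ so that $C\epsilon^2+3\eta\le\epsilon\Delta/2$. By (5.1), the theorem holds with $\delta=\beta\epsilon\Delta/4$. $\square$

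## 6. Conclusions and outlooks

The RSB expectation is defined for any bounded POP, but the variational principle built on it needs monotonicity. For couplings $\pm1$ and large connectivity, one descent makes the interpolation bound false. For $\beta\ge2$, arbitrary descents lower the functional to order $\sqrt{c\log\beta}+\beta\log c$, and no further. An algorithmic threshold at fixed connectivity therefore cannot be obtained, in general, just by dropping the ordering of the POP.

Two questions remain open. We do not know whether $\Phi^*<F$ throughout the spin glass phase for small connectivities, such as $c=3$. We also do not know the exact exponent of $c$ for $r$ steps, which Theorem 2.2 places between $1/(2r+4)$ and $1/r$.
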